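\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of stable matrix recovery\\ from rank-one projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-one projections allow a large low-rank matrix to be measured with
little storage. Cai and Zhang showed that constrained nuclear norm
minimization stably recovers every $p_1\times p_2$ matrix of rank $r$
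from $O(r(p_1+p_2))$ noisy projections of this kind. We give a short,
self-contained proof of their theorem. The estimator, the tuning
parameters and the rate are unchanged, the probability bound is no
weaker, and approximately low-rank matrices are included.

The main step is an inequality for the minimum of a function, proved by
evaluating at two points. Applied to one measurement at a time, it
takes the place of the empirical process tools in earlier proofs. The
same argument covers sub-Gaussian designs and noise.
\end{abstract}

\section{Introduction}

Many problems in statistics and signal processing, among them quantum
state tomography, phase retrieval and system identification, call for
estimating a low-rank matrix from few linear measurements. Nuclear norm
minimization is a standard method for this task. Its theory for dense
Gaussian measurements was developed by Recht, Fazel and Parrilo
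\cite{RFP} and Cand\`es and Plan \cite{CP}.

Dense measurement matrices are expensive to store. Cai and Zhang
\cite{CZ} therefore studied the rank-one projection (ROP) model
\begin{equation}\label{model}
y_i=(\beta^{(i)})^\T A\gamma^{(i)}+z_i,\qquad i=1,\dots,n,
\end{equation}
in which $A\in\R^{p_1\times p_2}$ is unknown, $\beta^{(i)}$ and
$\gamma^{(i)}$ are random vectors, and $z$ is noise independent of
them. Put
\[
X_i=\beta^{(i)}(\gamma^{(i)})^\T,\qquad
\X(M)=(\ip{X_i}{M})_{i=1}^n,\qquad
\X^*(w)=\sum_{i=1}^n w_iX_i .
\]
Their estimator is
\begin{equation}\label{est}
\hat A\in\argmin_M\{\|M\|_*:\ y-\X(M)\in\Z(\lambda,\eta)\},
\end{equation}
where
$\Z(\lambda,\eta)=\{w:\ \|w\|_1\le n\lambda,\ \|\X^*(w)\|\le\eta\}$.
The main theorem of \cite{CZ} (Theorem~2.3 there, with its extension
Proposition~2.1) bounds $\|\hat A-A\|_F$ for all $A$ at once, as soon
as $n\ge Cr(p_1+p_2)$.

The difficulty is to bound $\|\X(M)\|_1$ from below uniformly over all
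possible errors $M=\hat A-A$. Two approaches are in use. Cai and Zhang
establish a two-sided estimate on low-rank matrices, called restricted
uniform boundedness (RUB), and transfer it to the error by a
decomposition into low-rank pieces. RUB also underlies the work of
Foucart and Subramanian \cite{FS}. The second approach, the simplest we
know in the literature, is the small-ball method of Koltchinskii and
Mendelson \cite{KM,Men}. It was applied to symmetric rank-one
measurements by Tropp \cite{Tropp}, Kueng, Rauhut and Terstiege
\cite{KRT}, Kabanava et al.\ \cite{KKRT} and recently Huang and Li
\cite{HL}. Bahmani and Lee \cite{BL} used it for another estimator from
rank-one projections. This method needs no upper estimate, but it rests
on symmetrization, the contraction principle and a concentration
inequality for suprema.

The present paper obtains the lower estimate from the following
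observation. If $h$ and $x$ are continuous functions on a compact set
and $M_0$ minimizes $h$, then
\begin{equation}\label{key}
\min(h+|x|)\ \ge\ |x(M_0)|+\tfrac12\min(h+2x)+\tfrac12\min(h-2x).
\end{equation}
Take for $x$ one measurement and for $h$ the contribution of all the
others. Then $M_0$ does not depend on $x$, so $|x(M_0)|$ has the mean
of a measurement of a \emph{fixed} matrix. Each replacement of a linear
term $2x$ by $|x|$ thus raises the expected minimum by a constant. We
start from a linear function, whose minimum is controlled by the
spectral norm of $\sum_iX_i$, and arrive at $\|\X(M)\|_1$ after $n$
replacements. The same steps give the exponential probability bound,
and one spectral norm estimate serves for both the design and the noise.

Section~\ref{sec:gauss} states the results for Gaussian designs, and
Section~\ref{sec:sub} extends them to sub-Gaussian distributions.
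Section~\ref{sec:disc} compares the argument with earlier ones and
identifies the ideas it borrows. All proofs are in
Section~\ref{sec:proofs}. The proof of the main theorem is complete at
the end of Section~\ref{sec:mainproof}.

\section{Recovery under the Gaussian model}\label{sec:gauss}

We first give a condition on $\X$ that implies recovery and show that
the ROP design satisfies it. We then turn to Gaussian noise.

Throughout, $p=p_1+p_2$ and $r\ge1$ is an integer. The spectral,
Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and
$\|\cdot\|_*$, and $\ip{Y}{M}=\tr(Y^\T M)$. As in \cite{CZ},
$A_{\max(r)}$ is the singular value decomposition of $A$ truncated
after $r$ terms, and $A_{-\max(r)}=A-A_{\max(r)}$. We call $\X$ an ROP
design from $\mathcal P$ if the entries of all the $\beta^{(i)}$ and
$\gamma^{(i)}$ are independent with law $\mathcal P$. Three standard
facts about the nuclear norm are used:
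$|\ip{Y}{M}|\le\|Y\|\|M\|_*$; $\|M\|_*\le\sqrt{\rank M}\,\|M\|_F$; and
$\|M+N\|_*=\|M\|_*+\|N\|_*$ when $M$ and $N$ have orthogonal column
spaces and orthogonal row spaces.

\subsection{A one-sided condition and exact recovery}

Consider the compact set
\[
T_r=\{M\in\R^{p_1\times p_2}:\ \|M\|_F=1,\ \|M\|_*\le4\sqrt r\}.
\]
A lower bound for $\X$ on $T_r$ controls the estimation error.

\begin{proposition}\label{prop:det}
Suppose that $\|\X(M)\|_1\ge\kappa n$ for all $M\in T_r$, where
$\kappa>0$, and that $z\in\Z(\lambda,\eta)$. Then for every $A$, every
minimizer in \eqref{est} satisfies
\[
\|\hat A-A\|_F\le\max\left\{
\min\left(\frac{2\lambda}{\kappa},\frac{8\sqrt r\,\eta}{\kappa^2n}\right),\
\frac{2\|A_{-\max(r)}\|_*}{\sqrt r}\right\}.
\]
\end{proposition}

The Gaussian ROP design meets this condition with $\kappa=1/8$.

\begin{proposition}\label{prop:design}
Let $\X$ be an ROP design from $N(0,1)$ and let $n\ge2^{20}rp$. With
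probability at least $1-e^{-n/32}$, we have $\|\X(M)\|_1\ge n/8$ for
all $M\in T_r$.
\end{proposition}

Taking $z=0$ and $\lambda=\eta=0$ gives Corollary~2.1 of \cite{CZ}.

\begin{corollary}
Under the assumptions of Proposition~\ref{prop:design}, with
probability at least $1-e^{-n/32}$, every $A$ of rank at most $r$ is
the unique minimizer of $\|M\|_*$ subject to $\X(M)=\X(A)$.
\end{corollary}

\subsection{Error bounds with Gaussian noise}

The tuning parameters are those of \cite{CZ}:
\begin{equation}\label{tuning}
\lambda=\sigma,\qquad
\eta=\sigma\bigl(12p\sqrt{\log n}+6\sqrt{2np}\bigr).
\end{equation}
The main theorem is the following. It contains Theorem~2.3 and
Proposition~2.1 of \cite{CZ}.

\begin{theorem}[Upper bound]\label{thm:main}
Let $\X$ be an ROP design from $N(0,1)$ and let the $z_i$ be i.i.d.\
$N(0,\sigma^2)$. There are absolute constants $C$ and $W$ such that,
for $n\ge Crp$, the following holds with probability at least
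$1-11/n-3e^{-p}$. For all $A\in\R^{p_1\times p_2}$ simultaneously,
every minimizer in \eqref{est} with the parameters \eqref{tuning}
satisfies
\begin{equation}\label{rate}
\|\hat A-A\|_F^2\le
W\sigma^2\min\left(\frac{rp^2\log n}{n^2}+\frac{rp}{n},\,1\right)
+\frac{4\|A_{-\max(r)}\|_*^2}{r}.
\end{equation}
\end{theorem}

The last term vanishes when $\rank A\le r$. The proof gives $C=2^{20}$
and $W=2^{27}$; we have not tried to optimize these values.

To make the conclusion on optimality self-contained as well, we include
the companion result, Theorem~2.4 of \cite{CZ}. It plays no part in the
proof of Theorem~\ref{thm:main}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\X$ and $z$ be distributed as in Theorem~\ref{thm:main}, with
$\sigma>0$, and let $r\le\min(p_1,p_2)$. With probability at least
$1-8/n$ over $\X$,
\begin{align*}
\inf_{\hat A}\sup_{\rank A=r}E_z\|\hat A-A\|_F^2
&\ge\frac{\sigma^2rp}{4n},\\
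\inf_{\hat A}\sup_{\rank A=r}
P_z\left(\|\hat A-A\|_F^2\ge\frac{\sigma^2rp}{32n}\right)
&\ge1-e^{-rp/6},
\end{align*}
where the infima are over all estimators. If $n<r\max(p_1,p_2)$, the
first infimum is infinite for every realization of $\X$.
\end{theorem}

Thus the rate in \eqref{rate} for matrices of rank $r$ is optimal when
$n$ is at least of order $p\log n$, and also when $n$ is of order $rp$.

\section{Extension to sub-Gaussian distributions}\label{sec:sub}

A random variable $\xi$ is sub-Gaussian with parameter $\tau$ if
$P(|\xi|\ge t)\le2e^{-t^2/(2\tau^2)}$ for all $t>0$. For a symmetric
sub-Gaussian law $\mathcal P$ of variance one and $\xi\sim\mathcal P$,
put
\[
\alpha=\sup_{k\ge1}\left(\frac{E\xi^{2k}}{(2k-1)!!}\right)^{1/(2k)}\ge1 .
\]
This is finite, because integrating the tail gives
$E\xi^{2k}\le2(2\tau^2)^kk!$ and $k!\le(2k-1)!!$. Our argument also
proves Theorem~3.1 of \cite{CZ}, again with the original parameters.

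\begin{theorem}\label{thm:sub}
Let $\X$ be an ROP design from such a law $\mathcal P$, and let the
$z_i$ be i.i.d.\ sub-Gaussian with parameter $\tau$. In \eqref{est} take
\[
\lambda=6\tau,\qquad
\eta=6\alpha^2\tau\bigl(\sqrt{6np}+2p\sqrt{\log n}\bigr).
\]
There are $C$ and $W$, depending only on $\alpha$, such that for
$n\ge Crp$, with probability at least $1-2/n-3e^{-p}$, the bound
\eqref{rate} holds for all $A$ with $\tau$ in place of $\sigma$.
\end{theorem}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} in \cite{CZ} goes through
Lemmas~7.1--7.4, Lemmas~7.7--7.9 and Proposition~7.1 of that paper,
with much of the work in a supplement. It needs an upper as well as a
lower RUB estimate, and it must control their ratio. We keep the idea
of \cite{CZ} of measuring $\X(M)$ in $\ell_1$, along with the
conditions on the noise and the form of the bound on $\|\X^*(z)\|$.
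No result of that paper is assumed.

The closest earlier argument is that of Kabanava et al.\ \cite{KKRT}.
There, as in \cite{KRT,Tropp}, recovery is reduced to a one-sided
estimate on a set like $T_r$, and this estimate is reduced to an
expected spectral norm. We follow that outline. The gain is in the
second reduction, which those papers make through the small-ball
inequality \cite[Proposition~5.1]{Tropp}. Written out, that route
\begin{enumerate}\itemsep0pt
\item bounds the norm below by a count of large coordinates, and
smooths the count;
\item concentrates the resulting supremum by the bounded differences
inequality;
\item symmetrizes it with an independent copy of the sample;
\item removes the nonlinearity by the contraction principle;
\item bounds the marginal probabilities by the Paley--Zygmund inequality.
\end{enumerate}
Here all five steps are replaced by \eqref{key} and a single induction
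(Lemmas~\ref{lem:two} and~\ref{lem:replace}), whose inputs are the first
two absolute moments of one measurement. The spectral norm, usually
handled by a net and Bernstein's inequality, is bounded by Jensen's
inequality (Lemma~\ref{lem:spec}). As a result, the proof of
Theorem~\ref{thm:main} uses no covering argument and quotes no
concentration or comparison theorem.

Lemma~\ref{lem:replace} is an estimate of the same type as the
small-ball inequality. Our contribution is its direct derivation from
\eqref{key}, which we have not seen elsewhere. Several ingredients have
known sources. Changing one summand while treating the rest as an
arbitrary function is the device behind the proof of the contraction
principle \cite[Theorem~4.12]{LT}. The quantities $V_k$ below, which
combine past losses with twice a random future sum, are modeled on the
relaxations and random playouts of online learning \cite{CBS,RSS}. The
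use of $e^{-t}\le1-t+t^2/2$ for lower tails is classical; see
\cite{Maurer}. Averaging over balls to bound a spectral norm is a form
of the variational method of Catoni and Giulini \cite{CG} and
Zhivotovskiy \cite{Zh}. Proposition~\ref{prop:det} combines the
splitting of the error in \cite{RFP} with the usual argument for the
matrix Dantzig selector \cite{CP}. Theorem~\ref{thm:lower} is proved by
the standard Bayes argument, on the submodel chosen in \cite{CZ}.

The small-ball inequality remains more general, since it requires
neither symmetry nor moments. We also do not reprove the upper half of
RUB, which Theorem~\ref{thm:main} does not need, or the results of
\cite{CZ} on symmetric projections and spiked covariance matrices.

\section{Proofs}\label{sec:proofs}

We prove three lemmas and then take the results in the order in which
they were stated.

\subsection{Technical tools}

\begin{lemma}\label{lem:two}
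Let $h$ and $x$ be continuous real functions on a compact set $T$, and
let $M_0$ minimize $h$. Then, with all minima taken over $T$,
\[
|x(M_0)|+\tfrac12\min(h+2x)+\tfrac12\min(h-2x)
\ \le\ \min(h+|x|)\ \le\ |x(M_0)|+\min h .
\]
\end{lemma}

\begin{proof}
For the right inequality, evaluate $h+|x|$ at $M_0$. For the left one
we may assume $x(M_0)\ge0$, replacing $x$ by $-x$ if necessary. For
every $M\in T$,
\begin{align*}
\min(h+2x)&\le h(M)+2|x(M)|,\\
\min(h-2x)&\le h(M_0)-2x(M_0)\le h(M)-2|x(M_0)|.
\end{align*}
Average the two lines and minimize over $M$.
\end{proof}

\begin{lemma}\label{lem:replace}
Let $X_1,\dots,X_n$ be independent random matrices such that $X_i$ and
$-X_i$ have the same law. Suppose that, for some $\mu>0$,
\begin{equation}\label{mom}
E|\ip{X_i}{M}|\ge\mu\quad\text{and}\quad E\ip{X_i}{M}^2\le1
\qquad\text{whenever }\|M\|_F=1 .
\end{equation}
Then
\[
E\exp\Bigl(-\mu\min_{M\in T_r}\|\X(M)\|_1\Bigr)
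\le\exp\Bigl(8\mu\sqrt r\,E\Bigl\|\sum_{i=1}^nX_i\Bigr\|
-\frac{n\mu^2}{2}\Bigr).
\]
\end{lemma}

\begin{proof}
Regard $x_i=\ip{X_i}{\cdot}$ as a function on $T_r$. For
$0\le k\le n$, put
\[
V_k=E\Bigl[\,\min\Bigl(\sum_{i\le k}|x_i|+2\sum_{i>k}x_i\Bigr)
\Bigm|X_1,\dots,X_k\Bigr].
\]
Then $V_n=\min_{T_r}\|\X(M)\|_1$, and $V_0$ is a constant with
$V_0\ge-8\sqrt r\,E\|\sum_iX_i\|$. Write $E_k$ for integration over
$X_k$ alone. It suffices to show that, for $1\le k\le n$,
\begin{equation}\label{step}
E_ke^{-\mu V_k}\le e^{-\mu V_{k-1}-\mu^2/2}.
\end{equation}

Fix $X_1,\dots,X_{k-1}$, and write $E'$ for integration over
$X_{k+1},\dots,X_n$. The function
$h=\sum_{i<k}|x_i|+2\sum_{i>k}x_i$ does not involve $X_k$, and
\[
V_k=E'\min(h+|x_k|),\qquad V_{k-1}=E'E_k\min(h+2x_k).
\]
For fixed $h$, apply Lemma~\ref{lem:two} with $x=x_k$ and integrate
over $X_k$. The point $M_0$ stays fixed in this integration, so
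symmetry and \eqref{mom} give
\[
E_k\min(h+|x_k|)\ge\mu+E_k\min(h+2x_k),\qquad
E_k\bigl[\min(h+|x_k|)-\min h\bigr]^2\le1 .
\]
Now apply $E'$. The first inequality becomes $E_kV_k\ge\mu+V_{k-1}$. By
Jensen's inequality, the second shows that the nonnegative variable
$D=V_k-E'\min h$ has $E_kD^2\le1$. Since $e^{-t}\le1-t+t^2/2$ for
$t\ge0$,
\[
E_ke^{-\mu D}\le1-\mu E_kD+\mu^2/2\le e^{-\mu E_kD+\mu^2/2}.
\]
As $V_k-D$ does not depend on $X_k$, it follows that
\[
E_ke^{-\mu V_k}\le e^{-\mu E_kV_k+\mu^2/2}\le e^{-\mu V_{k-1}-\mu^2/2},
\]
which is \eqref{step}.
\end{proof}

\begin{lemma}\label{lem:spec}
Let $X_1,\dots,X_n$ be independent random $p_1\times p_2$ matrices with
\begin{equation}\label{mgf}
Ee^{t\,u^\T X_iv}\le(1-t^2)^{-1/2}
\qquad\text{for }|t|<1,\ \|u\|_2\le1,\ \|v\|_2\le1 .
\end{equation}
Fix $w\in\R^n$ and put $b=\sqrt p\,\|w\|_2+p\|w\|_\infty$. Then
\[
E\|\X^*(w)\|\le4b\qquad\text{and}\qquad P(\|\X^*(w)\|>6b)\le e^{-p}.
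\]
\end{lemma}

\begin{proof}
Assume $w\ne0$, and put $Y=\X^*(w)$ and $\theta=p/b$. For each $i$,
\[
1-\theta^2w_i^2\ge1-\theta\|w\|_\infty=\sqrt p\,\|w\|_2/b>0 .
\]
By \eqref{mgf} and $-\log(1-s)\le s/(1-s)$, all $u,v$ in the unit balls
satisfy
\begin{equation}\label{fixed}
\log Ee^{\theta u^\T Yv}
\le\frac12\sum_{i=1}^n\frac{\theta^2w_i^2}{1-\theta^2w_i^2}
\le\frac p2\cdot\frac{\sqrt p\,\|w\|_2}{b}\le\frac p2 .
\end{equation}

Now fix $Y$, with leading unit singular vectors $u_0$ and $v_0$. Draw
$u$ and $v$ independently and uniformly from the unit balls of
$\R^{p_1}$ and $\R^{p_2}$. The event
\[
\|u-\tfrac34u_0\|_2\le\tfrac14,\qquad\|v-\tfrac34v_0\|_2\le\tfrac14
\]
has probability $4^{-p}$. Given this event, $u^\T Yv$ has mean
$\frac9{16}\|Y\|\ge\frac12\|Y\|$. Jensen's inequality therefore gives
$E_{u,v}e^{\theta u^\T Yv}\ge4^{-p}e^{\theta\|Y\|/2}$. Integrating over
$Y$ and using \eqref{fixed}, we obtain
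\[
Ee^{p\|Y\|/(2b)}\le4^pe^{p/2}\le e^{2p}.
\]
The two claims follow from the inequalities of Jensen and Markov.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}

Put $H=\hat A-A$, $B=A_{\max(r)}$ and $\Delta=\|A_{-\max(r)}\|_*$. Both
$A$ and $\hat A$ are feasible in \eqref{est}, so
\begin{equation}\label{feas}
\|A+H\|_*\le\|A\|_*,\qquad\|\X(H)\|_1\le2n\lambda,\qquad
\|\X^*\X(H)\|\le2\eta .
\end{equation}
Let $P$ and $Q$ be the orthogonal projections onto the column and row
spaces of $B$. Write $H=H_1+H_2$, where $H_2=(I-P)H(I-Q)$. The matrix
$H_1=PH+(I-P)HQ$ has rank at most $2r$ and is orthogonal to $H_2$, so
$\|H_1\|_*\le\sqrt{2r}\,\|H\|_F$. By \eqref{feas},
\[
\|B\|_*+\Delta\ge\|A+H\|_*\ge\|B+H_2\|_*-\|H_1\|_*-\Delta
=\|B\|_*+\|H_2\|_*-\|H_1\|_*-\Delta .
\]
Hence $\|H\|_*\le2\|H_1\|_*+2\Delta\le3\sqrt r\,\|H\|_F+2\Delta$.

If $\|H\|_F\le2\Delta/\sqrt r$, we are done. Otherwise
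$\|H\|_*\le4\sqrt r\,\|H\|_F$, so $H/\|H\|_F\in T_r$ and
$\kappa n\|H\|_F\le\|\X(H)\|_1$. With \eqref{feas}, this gives
$\|H\|_F\le2\lambda/\kappa$, and also
\[
\kappa^2n\|H\|_F^2\le\frac{\|\X(H)\|_1^2}{n}\le\|\X(H)\|_2^2
=\ip{\X^*\X(H)}{H}\le2\eta\|H\|_*\le8\sqrt r\,\eta\|H\|_F .
\]
Dividing by $\kappa^2n\|H\|_F$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:design}}\label{sec:design}

The law of $X=\beta\gamma^\T$ is symmetric. For unit vectors $u$ and
$v$, the variable $u^\T Xv$ is a product $gg'$ of independent standard
normals, and $Ee^{tgg'}=Ee^{t^2g^2/2}=(1-t^2)^{-1/2}$. This gives
\eqref{mgf}, since shortening $u$ or $v$ amounts to decreasing $|t|$.

Next let $M$ have singular values $s_j$ with $\sum_js_j^2=1$. Given
$\gamma$, the variable $\ip XM$ is centered normal with variance
$\|M\gamma\|_2^2=\sum_js_j^2g_j^2$, where the $g_j$ are standard
normal. Thus $E\ip XM^2=1$, and by concavity of the square root,
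\[
E|\ip XM|=\sqrt{2/\pi}\;E\Bigl(\sum_js_j^2g_j^2\Bigr)^{1/2}
\ge\sqrt{2/\pi}\,\sum_js_j^2E|g_j|=\frac2\pi .
\]
So \eqref{mom} holds with $\mu=1/2$.

Lemma~\ref{lem:spec} with $w=(1,\dots,1)$ gives
$E\|\sum_iX_i\|\le4(\sqrt{np}+p)\le8\sqrt{np}$. By
Lemma~\ref{lem:replace} and Markov's inequality,
\[
P\Bigl(\min_{M\in T_r}\|\X(M)\|_1<\frac n8\Bigr)
\le\exp\Bigl(\frac n{16}+32\sqrt{nrp}-\frac n8\Bigr)\le e^{-n/32},
\]
where the last step uses $n\ge2^{20}rp$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Let $n\ge2^{20}rp$. It remains to check that $z\in\Z(\lambda,\eta)$
with high probability, and we may assume $\sigma>0$. Chebyshev's
inequality, the identity $Ee^{z_i^2/(4\sigma^2)}=\sqrt2$ and the normal
tail bound give, respectively,
\begin{align*}
P(\|z\|_1>n\sigma)&\le\frac{1-2/\pi}{n(1-\sqrt{2/\pi})^2}\le\frac9n,\\
P(\|z\|_2>\sigma\sqrt{2n})&\le(2/e)^{n/2}\le e^{-n/7},\\
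P(\|z\|_\infty>2\sigma\sqrt{\log n})&\le2ne^{-2\log n}=\frac2n .
\end{align*}
Outside these three events, $6(\sqrt p\,\|z\|_2+p\|z\|_\infty)\le\eta$.
For each such $z$, Lemma~\ref{lem:spec} shows that $\|\X^*(z)\|>\eta$
has conditional probability at most $e^{-p}$.

Together with Proposition~\ref{prop:design}, this shows that the
hypotheses of Proposition~\ref{prop:det} hold with $\kappa=1/8$ outside
an event of probability at most
\[
11/n+e^{-n/7}+e^{-p}+e^{-n/32}\le11/n+3e^{-p}.
\]
This event does not depend on $A$. Outside it, for every $A$,
\[
\|\hat A-A\|_F^2\le\min\Bigl(2^8\sigma^2,\frac{2^{18}r\eta^2}{n^2}\Bigr)
+\frac{4\|A_{-\max(r)}\|_*^2}{r}.
\]
Since $\eta^2\le288\sigma^2(p^2\log n+np)$, we obtain \eqref{rate} with
$W=2^{27}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Assume $p_1\le p_2$ and put $d=rp_2\ge rp/2$. Restrict $A$ to matrices
supported on the first $r$ rows. The model becomes $y=\Phi a+z$, with
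$a\in\R^d$ and $\Phi\in\R^{n\times d}$. The squared row norms of $\Phi$
are independent, with mean $d$ and second moment
$r(r+2)p_2(p_2+2)\le9d^2$. By Chebyshev's inequality,
$\|\Phi\|_F^2\le2nd$ with probability at least $1-8/n$.

Give $a$ the prior $N(0,\sigma^2\varepsilon^{-1}I_d)$, under which $A$
has rank $r$ almost surely. The posterior is normal with inverse
covariance $\Lambda=(\Phi^\T\Phi+\varepsilon I_d)/\sigma^2$, so the
minimax risk is at least $\tr\Lambda^{-1}$. If $n<d$, then
$\tr\Lambda^{-1}\ge\sigma^2/\varepsilon$, which tends to infinity as
$\varepsilon\to0$. If $\|\Phi\|_F^2\le2nd$, then
\[
\tr\Lambda^{-1}\ge\frac{d^2}{\tr\Lambda}
\ge\frac{\sigma^2d}{2n+\varepsilon},
\]
and letting $\varepsilon\to0$ proves the bound in expectation.

On the same event, take $\varepsilon=n$. Since
$\det\Lambda\le(\tr\Lambda/d)^d$, the posterior density is at most
$(3n/(2\pi\sigma^2))^{d/2}$. A ball of radius $\rho$ in $\R^d$ has
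volume at most $(2\pi e\rho^2/d)^{d/2}$. Choose
$\rho^2=\sigma^2d/(16n)\ge\sigma^2rp/(32n)$. For any estimator, the
posterior probability of $\|\hat A-A\|_F<\rho$ is then at most
$(3e/16)^{d/2}\le e^{-d/3}\le e^{-rp/6}$. Averaging over $y$ proves the
bound in probability. \qed

\subsection{Proof of Theorem~\ref{thm:sub}}

Only the scalar estimates change. Let $\xi\sim\mathcal P$ and
$X=\beta\gamma^\T$. Comparing power series gives
$Ee^{t\xi}\le e^{\alpha^2t^2/2}$. The same bound follows for
$u^\T\beta$ and $v^\T\gamma$ when $\|u\|_2,\|v\|_2\le1$. With $g$ an
independent standard normal and $|t|<\alpha^{-2}$,
\[
Ee^{t\,u^\T Xv}\le Ee^{\alpha^2t^2(v^\T\gamma)^2/2}
=Ee^{\alpha tg\,v^\T\gamma}\le Ee^{\alpha^4t^2g^2/2}
=(1-\alpha^4t^2)^{-1/2}.
\]
Thus Lemma~\ref{lem:spec} applies to the matrices $X_i/\alpha^2$.

Expanding the fourth power gives $E(a^\T\beta)^4\le3\alpha^4\|a\|_2^4$
for every vector $a$, and likewise for $\gamma$. Let $M$ have rows
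$m_j^\T$ and $\|M\|_F=1$. Then $E\ip XM^2=1$, and by the
Cauchy--Schwarz inequality,
\[
E\ip XM^4\le3\alpha^4E\|M\gamma\|_2^4
=3\alpha^4\sum_{j,l}E(m_j^\T\gamma)^2(m_l^\T\gamma)^2\le9\alpha^8 .
\]
H\"older's inequality $EU^2\le(E|U|)^{2/3}(EU^4)^{1/3}$ now gives
\eqref{mom} with $\mu=1/(3\alpha^4)$, the constant found in
\cite[Lemma~7.2]{CZ}. As in Section~\ref{sec:design},
\[
P\Bigl(\min_{M\in T_r}\|\X(M)\|_1<\frac{\mu n}4\Bigr)
\le\exp\Bigl(64\mu\alpha^2\sqrt{nrp}-\frac{\mu^2n}4\Bigr)
\le e^{-\mu^2n/8}\le e^{-p}
\]
whenever $n\ge(512\alpha^2/\mu)^2rp$.

For the noise, $Ee^{z_i^2/(4\tau^2)}\le1+\int_1^\infty2s^{-2}\,ds=3$.
Hence
\[
P(\|z\|_2>\tau\sqrt{6n})\le(3e^{-3/2})^n\le e^{-p},\qquad
P(\|z\|_\infty>2\tau\sqrt{\log n})\le2/n .
\]
Outside these events, $\|z\|_1\le\sqrt n\,\|z\|_2\le6n\tau$, and by
Lemma~\ref{lem:spec} the conditional probability of $\|\X^*(z)\|>\eta$
is at most $e^{-p}$. Proposition~\ref{prop:det} with $\kappa=\mu/4$
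completes the proof. \qed

\end{document}
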